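\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*),font=\normalfont}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Connecting all solutions of a variational inequality\\ by curves on the fixed-point bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curve on the fixed-point bundle of a variational inequality (VI) leads from its starting point to one solution and matches the remaining solutions in pairs. This paper asks whether these pairings, taken over all starting points, connect all solutions. Unlike Lemke--Howson paths, they do so for almost every finite game, and also for almost every linear perturbation of any smooth VI on a simplex. Each solution is reached by at most $m+1$ curves, where $m$ is the number of singular points on the positive half of its fiber. This bound is sharp in every dimension. For almost every affine VI on a simplex, the number of curves needed between two solutions is at most the Hamming distance between their supports. Restarting along a random curve at each solution gives a Markov chain with uniform stationary distribution, and hence an unbiased estimate of the number of solutions. Connectivity can fail for exceptional problems, but a randomized fiber jump restores the sampling result whenever all solutions are nonsingular.
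\end{abstract}

\tableofcontents

\section{Introduction}

Given a mapping $F$ on a compact convex set $\Delta\subseteq\R^n$, the variational inequality ${\rm VI}(F,\Delta)$ asks for a point $z\in\Delta$ with
$$\langle F(z),\sigma-z\rangle\geq0\quad\text{for all }\sigma\in\Delta.$$
In this paper $\Delta$ is a simplex or a product of simplices, which includes the Nash equilibrium problem for finite games. Without monotonicity there may be many solutions, and a path-following method selects one of them.

Sun \cite{sun1,sun2} formulates path-following for these problems on the fixed-point bundle. Every starting point $a\in\Delta$ determines a curve $\Gamma(a)$ on the bundle. It is a weighted central path in the sense of \cite{kmn}, and also a fixed-point homotopy in the sense of \cite{cmy}. As observed in \cite[Section 5.1]{sun1}, the branches of $\Gamma(a)$ pair up the solutions together with the starting end. The pairing depends on $a$. One can therefore arrive at a solution along one curve and leave it along another. We ask which solutions can be found in this way, and how many curves are needed.

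For classical methods, related questions have negative answers. Wilson's example, reported by Shapley \cite{shapley}, is a nondegenerate bimatrix game with equilibria that no chain of Lemke--Howson paths reaches. The failure persists under small perturbations. Balthasar \cite{balthasar} gives generic games with an equilibrium of positive index that the van den Elzen--Talman algorithm misses from generic starting points. Positive results are known for unconstrained gradient mappings. Diener \cite{diener} enlarges Newton trajectories to a connected net through all critical points. Su, Wang, Zhang, Zhao and Zheng \cite{su} use Morse theory to link the critical points of a Morse--Smale function by trajectories of a saddle dynamics. We know of no comparable theorem for VIs or games without a potential.

Sampling and counting solutions have mainly been studied by other means. Over the complex numbers, random homotopies equidistribute over the roots of a polynomial system \cite{bp}, and monodromy is used to find the roots \cite{duff} and estimate their number \cite{hs}. These methods do not stay among the real feasible solutions. For real systems, Chok \cite{chok} samples a Jacobian-weighted density that becomes uniform on the zeros as a smoothing parameter tends to zero.

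We study the \emph{curve graph}. Its vertices are the solutions and a symbol $\infty$ for the starting end, and its edges are the pairs that occur for an open set of starting points. Our main result, Theorem~\ref{thm_main}, states that for almost every problem every solution $z$ satisfies
$$\dist(\infty,z)\leq m(z)+1\leq|\supp z|,$$
where $m(z)$ counts the singular points on the positive half of the fiber over $z$. Thus $n$ curves suffice, however many solutions there are. Solutions on the boundary and solutions of either index are included. For almost every affine mapping on a simplex, Theorem~\ref{thm_hamming} bounds the distance between any two solutions by the Hamming distance between their supports.

The proof takes the solution $z$ itself as the starting point. The curve $\Gamma(z)$ then contains the whole positive fiber over $z$, and other branches cross this fiber at its singular points. Moving the starting point slightly resolves each crossing in one of two ways, and the choices can be made independently. Changing one choice at a time leads from $\infty$ to $z$. So the singular points, which the algorithm of \cite{sun1} is designed to avoid, are what connect the solutions.

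Because each pairing is an involution, random restarts give a symmetric Markov chain. During one excursion from $\infty$, every solution is visited exactly once in expectation, with no smoothing error. We obtain the same conclusion for every VI with nonsingular solutions by randomizing the fiber jumps of \cite{sun1}. All results concern exactly followed curves. We do not bound the length of a curve or the mixing time of the chain.

Section 2 defines the curve graph, and Section 3 proves the distance bounds. Section 4 treats sampling and counting. Section 5 shows that the bound $m(z)+1$ is sharp and that an exceptional set is necessary. Section 6 concludes.

We write $x\circ y$ for the componentwise product and read vector inequalities componentwise. The support of $z$ is $\supp z=\{i\mid z_i>0\}$, and $\triangle$ denotes symmetric difference. Smooth means $C^\infty$, and ``almost every'' refers to Lebesgue measure.

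\section{The curve graph}

\subsection{Curves on the fixed-point bundle}

Partition $\{1,\dots,n\}$ into $P$ blocks, and write $j\sim i$ when $j$ lies in the block of $i$. Let $\Delta$ be the set of $\sigma\geq0$ with sum $1$ on each block, and let $\Delta^\circ=\{\sigma\in\Delta\mid\sigma>0\}$. The tangent space $T$ consists of the vectors with sum $0$ on each block, and has dimension $d=n-P\geq1$. The case $P=1$ is the simplex. Let $F$ be smooth on a neighborhood of $\Delta$ in its affine hull, and set
\begin{equation}
\rho_i(\sigma)=F_i(\sigma)-\sum_{j\sim i}\sigma_jF_j(\sigma),\qquad f(\sigma)=\sigma\circ\rho(\sigma)\in T,\qquad r(\sigma,s)=\rho(\sigma)+s\one.
\end{equation}
A point $z\in\Delta$ is a solution if and only if $\rho(z)\geq0$, and in that case $f(z)=0$.

The fixed-point bundle consists of the pairs $(\sigma,\mu)$ with $\mu=\sigma\circ r=f(\sigma)+s\sigma$. We use $(\sigma,s)$ as coordinates and call $s$ the height. Define
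\begin{equation}
\begin{gathered}
E^+=\{(\sigma,s)\mid\sigma\in\Delta,\ s>0,\ r\geq0\},\qquad \Phi(\sigma,s)=\frac{\sigma\circ r}{s}=\sigma+\frac{f(\sigma)}{s},\\
\Gamma(a)=\{p\in E^+\mid\Phi(p)=a\},\qquad a\in\Delta.
\end{gathered}
\end{equation}
Let $J_s=Df(\sigma)+sI$, acting on $T$. For $P=1$, the map $f$ is the section $\tilde\mu$ of \cite{sun1}, $\Gamma(a)$ is the curve with $\sigma_{\rm init}=a$, and the singular points of the bundle are those where $\det J_s=0$. For $P>1$, these are the curves of \cite{sun2} with equal weights on the blocks.

A solution $z$ is \emph{nonsingular} if $Df(z)$ is invertible. Let $m(z)$ be the number of negative real eigenvalues of $Df(z)$, with multiplicity.

To describe $Df$ at a zero $z$ of $f$, let $S=\supp z$ and let $T_S$ consist of the vectors in $T$ supported on $S$. For $i\notin S$ we have $df_i=\rho_i(z)\,d\sigma_i$. Thus $Df(z)$ preserves $T_S$ and has the eigenvalues $\rho_i(z)$, $i\notin S$, on $T/T_S$. Its restriction to $T_S$ is
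\begin{equation}
\label{equ_L}
L_z=C_z\,DF(z)|_{T_S},\qquad (C_zy)_i=z_i\Big(y_i-\sum_{j\sim i}z_jy_j\Big),
\end{equation}
where $C_z$ maps $\R^n$ onto $T_S$ block by block. A solution is therefore nonsingular if and only if $L_z$ is invertible and $\rho_i(z)>0$ for all $i\notin S$. Every solution satisfies
\begin{equation}
\label{equ_m}
m(z)\leq\dim T_S=|S|-P.
\end{equation}

\subsection{Ends and pairings}

We consider the curve graph only when all solutions are nonsingular. The solution set $Z$ is then compact and discrete, hence finite. Let $V=Z\cup\{\infty\}$. We first show that every curve has one end for each element of $V$.

\begin{lemma}
\label{thm_ends}
There exist $0<s_-<s_+$ such that the following hold for all $a\in\Delta$.
\begin{enumerate}
\item The part of $\Gamma(a)$ with $s\leq s_-$ consists of disjoint branches, one for each $z\in Z$. Each is a graph over $(0,s_-]$ on which $\sigma\to z$ as $s\to0$.
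\item The part with $s\geq s_+$ is a single graph over $[s_+,\infty)$, called the branch of $\infty$.
\end{enumerate}
These branches depend continuously on $a$, and $J_s$ is invertible along them.
\end{lemma}
\begin{proof}
By the implicit function theorem, $f(\sigma)+s(\sigma-a)=0$ has a unique root near $z\in Z$ for small $s$, uniformly in $a\in\Delta$. At this root $\sigma_i>0$ for $i\in\supp z$ and $r_i>0$ for the other indices. Since $\sigma\circ r=sa\geq0$, the root lies in $E^+$. There are no other points of small height, because any limit of points of $E^+$ with $s\to0$ satisfies $\rho\geq0$.

For large $s$, the map $\sigma\mapsto a-f(\sigma)/s$ is a contraction of a compact convex neighborhood of $\Delta$ on which $r>0$. Its fixed point has $\sigma_i=sa_i/r_i\geq0$. Finally, $J_s\to Df(z)$ in the first case and $J_s/s\to I$ in the second.
\end{proof}

Call $a\in\Delta^\circ$ \emph{regular} if $\Phi$ is a submersion at every point of $\Gamma(a)$. The regular points have full measure by Sard's theorem. They form an open set by Lemma~\ref{thm_ends} and the compactness of $E^+\cap\{s_-\leq s\leq s_+\}$. For regular $a$, the part of $\Gamma(a)$ between these heights is a compact one-dimensional manifold with one boundary point for each element of $V$. Its arcs define a fixed-point-free involution $\pi_a$ of $V$. The solution reached from the starting point $a$ is $\pi_a(\infty)$.

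The \emph{curve graph} $\G$ has vertex set $V$, with $u$ adjacent to $u'$ when $\pi_a(u)=u'$ for some regular $a$. We write $\dist$ for its graph distance.

To compare nearby curves, call $p\in\Gamma(a)$ \emph{ordinary} if there is a continuous function $\theta$ such that $(\Phi,\theta)$ maps an open neighborhood of $p$ in $E^+$ homeomorphically onto the product of a neighborhood of $a$ in $\Delta$ and an open interval. If $\sigma+r>0$ at $p$, then $E^+$ coincides with $\Phi^{-1}(\Delta)$ near $p$. Such a point is ordinary whenever $\Phi$ is a submersion there.

\begin{lemma}
\label{thm_persist}
Let $p,p'$ be joined by a path of ordinary points in $\Gamma(a)$. If $a_k\to a$ in $\Delta$ and $p_k,p'_k\in\Gamma(a_k)$ converge to $p,p'$, then $p_k$ and $p'_k$ lie in the same component of $\Gamma(a_k)$ for large $k$.
\end{lemma}
\begin{proof}
Subdivide the path so that consecutive subdivision points lie in a common product neighborhood. Each subdivision point is a limit of points of $\Gamma(a_k)$. For large $k$, the curve $\Gamma(a_k)$ meets each of these neighborhoods in an interval, which joins the corresponding approximating points.
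\end{proof}

In particular, $\pi_a$ is locally constant on the regular set, so every edge of $\G$ occurs for an open set of starting points.

The regular curves are oriented by the vector field
\begin{equation}
\label{equ_xi}
\xi=\big(\adj(J_s)f/s,\ \det J_s\big).
\end{equation}
Indeed, the entries of $\xi$ are the signed maximal minors of $sD\Phi=(J_s,-f/s)$, so $\xi$ spans $\ker D\Phi$ along these curves. The sign of $\det J_s$ is $(-1)^{m(z)}$ on the branch of $z$ and is positive on the branch of $\infty$. We call the solutions with even $m(z)$ \emph{sources}, and the other vertices, including $\infty$, \emph{sinks}. Every arc runs from a source to a sink.

\section{Connectivity of the curve graph}

With the graph defined, we turn to its distances. We first prove the bound under a transversality condition, and then show that this condition holds for almost every problem.

\subsection{The curve that starts at a solution}

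Fix a solution $z$ with support $S$, and let $S^c$ be the complement of $S$. Since $f(z)=0$, the curve $\Gamma(z)$ contains the fiber $\{z\}\times(0,\infty)$, which joins the branch of $\infty$ to the branch of $z$. Obtain $S'$ from $S$ by deleting one index in each block. The $d$ entries indexed by $S'\cup S^c$ are coordinates on the affine hull of $\Delta$. We call $z$ \emph{transversal} if the following conditions hold.
\begin{enumerate}[label=(T\arabic*)]
\item The negative real eigenvalues of $Df(z)$ are algebraically simple.
\item At each point of $\Gamma(z)$ with $\sigma\neq z$, the following functions have linearly independent differentials: the $\Phi_i$ with $i\in S'$, together with those $\sigma_i$ and $r_i$, $i\in S^c$, that vanish at the point.
\end{enumerate}
Let $m=m(z)$, and denote the negative eigenvalues by $-\lambda_1,\dots,-\lambda_m$, where $\lambda_1>\dots>\lambda_m$. We call the points $p_j=(z,\lambda_j)$ \emph{nodes}. They lie strictly between the heights $s_-$ and $s_+$.

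Each node is a bifurcation from a simple eigenvalue in the sense of Crandall and Rabinowitz \cite{cr}. The next proposition shows that the starting point unfolds all of these bifurcations independently, even when $z$ is on the boundary.

\begin{proposition}
\label{thm_local}
Let $z$ be transversal.
\begin{enumerate}
\item Every point of $\Gamma(z)$ other than a node is ordinary.
\item Near $p_j$ there are coordinates $(\omega,\alpha,\beta)\in\R^{d-1}\times\R\times\R$, centered at $p_j$, in which the fiber is the $\alpha$-axis and, for $a\in\Delta$ near $z$,
\begin{equation}
\label{equ_node}
\Gamma(a)=\{\omega=\omega_j(a),\ \alpha\beta=g_j(a)\}.
\end{equation}
Here $\omega_j$ and $g_j$ are smooth and vanish at $z$.
\item For every $\epsilon\in\{-1,1\}^m$ there are regular points $a$ arbitrarily close to $z$ with $\epsilon_jg_j(a)>0$ for all $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
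(i) On the fiber we have $r>0$ and $D\Phi=(J_s/s,0)$, which is surjective away from the nodes. Now let $p\in\Gamma(z)$ lie off the fiber. For $i\in S$ both $\sigma_i$ and $r_i$ are positive, and for $i\in S^c$ at least one of them vanishes. The list in (T2) has at most $d+1$ members, so $\sigma_k=r_k=0$ for at most one index $k$. For every other $i\in S^c$, the differential $d\Phi_i$ is a nonzero multiple of the differential of the vanishing factor.

If there is no such $k$, then $\sigma+r>0$ and $\Phi$ is a submersion, so $p$ is ordinary. Otherwise $x=\sigma_k$, $y=r_k/s$ and the $\Phi_i$ with $i\in(S'\cup S^c)\setminus\{k\}$ are local coordinates. In them, $\Phi_k=xy$, and $E^+$ is given by $x,y\geq0$ and $\Phi_i\geq0$ for $i\in S^c\setminus\{k\}$. The map $(x,y)\mapsto(xy,x-y)$ is a homeomorphism from the closed quadrant onto $[0,\infty)\times\R$. Hence $p$ is ordinary, with $\theta=x-y$.

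(ii) Let $e_j$ and $\ell_j$ be right and left eigenvectors for $-\lambda_j$, normalized so that $\ell_j(e_k)=\delta_{jk}$. Write $\Phi-z=\varphi e_j+\omega$ with $\omega\in\ker\ell_j$, and put $x=\ell_j(\sigma-z)$. At $p_j$, the operator $J_s$ has kernel $\R e_j$ and image $\ker\ell_j$. Thus $(\omega,x,s)$ are local coordinates and $d\varphi(p_j)=0$. The fiber is $\{\omega=0,\ x=0\}$, so $\sigma-z=O(|x|)$ on the surface $\omega=0$. On that surface,
$$\varphi=x+\frac{\ell_j(f(\sigma))}{s}=\Big(1-\frac{\lambda_j}{s}\Big)x+O(x^2).$$
The Hessian in $(x,s)$ at $p_j$ therefore has determinant $-\lambda_j^{-2}<0$.

By the Morse lemma with parameters, $(x,s)$ can be replaced by coordinates $(\alpha,\beta)$ with $\varphi=\alpha\beta+c(\omega)$. Since $\varphi$ and $d\varphi$ vanish at $p_j$, we have $c(0)=0$ and $dc(0)=0$. The fiber is a smooth curve in $\{\omega=0,\ \alpha\beta=0\}$, so we may take it to be the $\alpha$-axis. As $r>0$ near $p_j$, equation~\eqref{equ_node} holds with
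$$\omega_j(a)=a-z-\ell_j(a-z)e_j,\qquad g_j(a)=\ell_j(a-z)-c(\omega_j(a)).$$

(iii) We have $dg_j(z)=\ell_j$. Also $e_j\in T_S$, because the eigenvalues on $T/T_S$ are positive. Fix $b\in\Delta^\circ$ and let $e=\sum_j\epsilon_je_j+\eta(b-z)$, with $\eta>0$ so small that $\epsilon_j\ell_j(e)>0$ for all $j$. The entries of $e$ outside $S$ are positive. For small $t>0$, the point $z+te$ thus lies in $\Delta^\circ$ and has the required signs. These are open conditions, and the regular points are dense.
\end{proof}

\subsection{Switching at the nodes}

The remaining argument is combinatorial. It uses the switch at a vertex of degree four that is familiar from Euler tours \cite{kotzig}. Closed components of a curve contribute no edge to $\G$, so we first merge those that meet the fiber into arcs.

\begin{theorem}
\label{thm_distance}
If all solutions are nonsingular and $z$ is transversal, then $\dist(\infty,z)\leq m(z)+1$.
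\end{theorem}
\begin{proof}
By Lemma~\ref{thm_ends} and Proposition~\ref{thm_local}, the compact set $\Gamma(z)\cap\{s_-\leq s\leq s_+\}$ is a finite topological graph together with finitely many circles. It has one leaf for each element of $V$, and its other vertices are the $m$ nodes, each of degree four.

For $\epsilon\in\{-1,1\}^m$, resolve the node $p_j$ by joining the half-axis $\alpha>0$ to the half-axis $\epsilon_j\beta>0$, and joining the other two half-axes to each other. The result $\Gamma_\epsilon$ is a disjoint union of arcs and circles. We claim that the ends of every arc of $\Gamma_\epsilon$ are adjacent in $\G$.

Choose regular points $a_k\to z$ with the signs $\epsilon$, and fix a small $\delta>0$. By equation~\eqref{equ_node}, one hyperbola branch of $\Gamma(a_k)$ joins points converging to $(\alpha,\beta)=(\delta,0)$ and $(0,\epsilon_j\delta)$. The other joins points converging to their negatives. Between the nodes, Lemma~\ref{thm_persist} applies. Concatenating finitely many pieces shows that $\pi_{a_k}$ pairs the two ends of the arc for large $k$. This proves the claim.

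Now choose $\epsilon$ so that $\Gamma_\epsilon$ has as few circles as possible. The nodes cut the fiber into $m+1$ segments. Listing them from top to bottom, let $C_0,\dots,C_m$ be the components of $\Gamma_\epsilon$ that contain them. We show by induction that $C_j$ is an arc whose two ends are within distance $j+1$ of $\infty$. This holds for $C_0$, which has $\infty$ as an end.

For $j\geq1$ there is nothing to prove if $C_j=C_{j-1}$. Otherwise one of the two strands at $p_j$ belongs to $C_{j-1}$ and the other to $C_j$. If $C_j$ were a circle, reversing $\epsilon_j$ would merge it into the arc $C_{j-1}$, contradicting minimality. So $C_j$ is an arc. Reversing $\epsilon_j$ now gives two arcs, each joining an end of $C_{j-1}$ to an end of $C_j$. By the claim, each end of $C_j$ is adjacent to an end of $C_{j-1}$. This completes the induction, and $z$ is an end of $C_m$.
\end{proof}

\subsection{Transversality for almost every problem}

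Sard's theorem alone does not give (T2), because the starting point $z$ is determined by $F$. We therefore fix $z$ and vary $F$ among the mappings for which $f(z)=0$. We consider two finite-dimensional affine families $\Theta$.
\begin{enumerate}[label=(\Alph*)]
\item The mappings $F(\sigma)=F_0(\sigma)+A\sigma$, where $F_0$ is any fixed smooth mapping and $A\in\R^{n\times n}$.
\item The games with $P\geq2$ players, whose strategy sets are the blocks. Here $F_i(\sigma)$ is the expected cost of the pure strategy $i$, an arbitrary multilinear function of the other blocks. The solutions are the Nash equilibria.
\end{enumerate}
Nonsingularity for almost every game is due to Harsanyi \cite{harsanyi}, and the proof below includes it.

\begin{proposition}
\label{thm_generic}
For almost every $F$ in either family, all solutions are nonsingular and transversal.
\end{proposition}
\begin{proof}
Let $\mathcal A$ consist of all matrices in case (A), and of the matrices with zero diagonal blocks in case (B). The family $\Theta$ is invariant under adding $A\sigma$ with $A\in\mathcal A$. Since block sums equal $1$, these perturbations include all constant vectors. Let $\mathcal A_z=\{A\in\mathcal A\mid Az=0\}$.

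Fix a support $S$, and let $\mathcal M$ be the set of pairs $(F,z)\in\Theta\times\Delta$ with $\supp z=S$ and $f(z)=0$. The equation says that $F_i(z)$, $i\in S$, is constant on each block. These are $|S|-P$ independent affine conditions on $F$. Hence $\mathcal M$ is a smooth bundle over the open face with support $S$, with affine fibers $\Theta(z)$, and $\dim\mathcal M=\dim\Theta$.

The projection $\mathcal M\to\Theta$ thus maps null sets to null sets. Its critical points are the pairs with $L_z$ singular, and their image is null by Sard's theorem. The remaining failures define Borel subsets of $\mathcal M$. By Fubini's theorem, it suffices to exclude them for fixed $z$ and almost every $F\in\Theta(z)$.

\emph{Strict complementarity.} For $i\notin S$, adding a constant to $F_i$ preserves $\Theta(z)$ and shifts $\rho_i(z)$. Hence $\rho_i(z)\neq0$ almost everywhere.

\emph{Condition (T1).} A row of $A\in\mathcal A$ can be made orthogonal to $z$ by adding a constant on one permitted block, which does not change $A|_T$. By equation~\eqref{equ_L}, the affine map $F\mapsto L_z$ therefore sends $\Theta(z)$ onto a linear space $\mathcal L$. This space consists of all endomorphisms of $T_S$ in case (A), and of those with zero diagonal blocks in case (B). In a basis adapted to the blocks, $\mathcal L$ is defined by a pattern of zero entries.

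If all members of $\mathcal L$ are singular, this support has already been excluded. Otherwise the expansion of the determinant shows that $\mathcal L$ contains a permutation matrix. Multiplying its cycles by distinct positive numbers gives a member with distinct eigenvalues. So the discriminant of the characteristic polynomial is not identically zero on $\mathcal L$, and $L_z$ has simple spectrum almost everywhere. This gives (T1) when $z$ is a solution.

\emph{Condition (T2).} Let $\Omega$ be the open set of $\sigma$ near $\Delta$ that are positive on $S$ and differ from $z$ in at least one block in case (A), or in at least two blocks in case (B). For sets $S_1,S_2$ with union $S^c$, consider
$$\Psi(F,\sigma,s)=\big((\Phi_i-z_i)_{i\in S'},\ (\sigma_i)_{i\in S_1},\ (r_i)_{i\in S_2}\big)\quad\text{on }\Theta(z)\times\Omega\times(0,\infty).$$
For $\sigma\in\Omega$, the restrictions of $\sigma$ and $z$ to the columns permitted in any one row are distinct and have block sums $1$, so they are linearly independent. Thus $A\mapsto A\sigma$ maps $\mathcal A_z$ onto $\R^n$.

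These perturbations change $\rho(\sigma)$ by an arbitrary vector $y$ with $\sigma\circ y\in T$. Since $\sigma$ is positive at the deleted indices, the entries $y_i$ with $i\in S'\cup S^c$ are free. The first and third groups of components of $\Psi$ can therefore be moved arbitrarily with $\sigma$ fixed. The second group consists of independent coordinates. Hence $\Psi$ is a submersion. By the parametric transversality theorem, $0$ is a regular value of $\Psi(F,\cdot,\cdot)$ for almost every $F\in\Theta(z)$. Taking all $S_1,S_2$ gives (T2) at the points with $\sigma\in\Omega$.

It remains to check that $\sigma\in\Omega$ whenever $z$ is a solution, $(\sigma,s)\in\Gamma(z)$ and $\sigma\neq z$. Positivity on $S$ follows from $\sigma\circ r=sz$. In case (B), suppose that $\sigma$ differs from $z$ only in one block $B$. Then $F_i(\sigma)=F_i(z)$ on $B$, so $r_i=\rho_i(z)+c$ on $B$ for a constant $c$. For $i\in B\cap S$ we get $c\sigma_i=sz_i$, and hence $c>0$. For $i\in B\setminus S$ we then get $r_i>0$ and $\sigma_i=0$. So $\sigma$ and $z$ are proportional on $B$, and therefore equal, a contradiction.

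There are finitely many supports, so the proposition follows.
\end{proof}

\begin{theorem}[Connectivity theorem]
\label{thm_main}
For almost every $F$ in family (A) or (B), the curve graph is connected, and every solution $z$ satisfies
\begin{equation}
\label{equ_main}
\dist(\infty,z)\leq m(z)+1\leq|\supp z|-P+1.
\end{equation}
In almost every bimatrix game, an equilibrium in which a player uses $k$ strategies has $\dist(\infty,z)\leq k$.
\end{theorem}
\begin{proof}
Inequality~\eqref{equ_main} follows from Theorem~\ref{thm_distance}, Proposition~\ref{thm_generic} and inequality~\eqref{equ_m}. In a bimatrix game, the invertible operator $L_z$ interchanges the two blocks of $T_S$. Both blocks thus have dimension $k-1$, and $L_z$ is similar to $-L_z$. Hence $m(z)\leq k-1$.
\end{proof}

\subsection{Affine mappings and the Hamming distance}

Let $P=1$. Every affine mapping on the simplex can be written as $F(\sigma)=-A\sigma$, and its solutions are the symmetric equilibria of the symmetric game with payoff matrix $A$. Here a principal pivot \cite{cps} lets any solution play the role of $\infty$. Set $\supp\infty=\varnothing$.

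\begin{theorem}
\label{thm_hamming}
For almost every $A\in\R^{n\times n}$, all vertices $u,u'$ of the curve graph satisfy
\begin{equation}
\label{equ_hamming}
\dist(u,u')\leq|\supp u\mathbin{\triangle}\supp u'|.
\end{equation}
In particular, the diameter is at most $n$.
\end{theorem}
\begin{proof}
For a matrix $B$ and a vector $q>0$, let
$$Q(B,q)=\{(y,w)\geq0\mid w=q-By\},\qquad A=\diag(q)^{-1}B,\qquad F(\sigma)=-A\sigma.$$
Then $r=v\one-A\sigma$ with $v=s+\sigma^\top A\sigma$. Suppose that $Q(B,q)$ is bounded. Then $A\sigma$ has a positive entry for every $\sigma\in\Delta$, so $r\geq0$ implies $v>0$. The map
$$(\sigma,s)\mapsto(y,w)=(\sigma/v,\ q\circ r/v)$$
is a homeomorphism from $\{\sigma\in\Delta,\ r\geq0\}$ onto $Q(B,q)\setminus\{(0,q)\}$, and $y\circ w=(s/v^2)\,q\circ\Phi$.

It identifies $V$ with the points of $Q(B,q)$ where $y\circ w=0$, with $\infty$ corresponding to $(0,q)$. If all solutions are nonsingular, two distinct such points are adjacent exactly when, for a nonempty open set of $b>0$, both lie in the closure of one component of
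$$\{(y,w)\in Q(B,q)\mid y\circ w=tb\text{ for some }t>0\}.$$
This description is unchanged when $y_i$ and $w_i$ are interchanged.

If the principal submatrix $B_{SS}$ is invertible, interchanging $y_i$ and $w_i$ for $i\in S$ turns $w=q-By$ into a system $w'=q'-B'y'$ with $B'_{SS}=B_{SS}^{-1}$. The map $(B,q)\mapsto(B',q')$ is a smooth involution of $\{\det B_{SS}\neq0\}$, so it preserves null sets. By Fubini's theorem, the pairs with $q>0$ whose matrix $A$ is exceptional in Proposition~\ref{thm_generic} form a null set. Hence, for almost every pair $(B,q)$ with positive entries, all principal pivots exist, and neither the pair nor any of its pivots with $q'>0$ is exceptional.

Take such a pair. Its set $Q(B,q)$ is bounded. Pivot on $S=\supp u$. The vertex $u$ becomes the point $(0,q')$, and $q'>0$ by strict complementarity. The pivoted problem has the same curve graph, with $u$ in place of $\infty$. Again by strict complementarity, the new support of $u'$ is $S\mathbin{\triangle}\supp u'$. Inequality~\eqref{equ_main} for the pivoted problem is inequality~\eqref{equ_hamming}.

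By Fubini's theorem, this proves the statement for almost every $A$ with positive entries. Adding an integer multiple of $\one\one^\top$ to $A$ does not change $\rho$, which removes the restriction.
\end{proof}

For $A=I$ and $q=\one$, the curves are given by $y_i(1-y_i)=ta_i$ in the cube $[0,1]^n$. If $a$ has a unique largest entry, the corresponding coordinate moves from one end of $[0,1]$ to the other, while every other coordinate stays on its side of $1/2$. So $\G$ is the hypercube graph, and equality holds in \eqref{equ_hamming}.

\section{Sampling and counting the solutions}

The starting points used in Section 3 depend on the solution to be reached. We now choose them at random, which requires no knowledge of the solutions.

\subsection{Random restarts}

Algorithm~\ref{algo} performs one excursion of a Markov chain on $V$. Its input includes a function $c$ whose sum over all solutions is to be estimated.

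\begin{algorithm}
\caption{An excursion on the fixed-point bundle}
\label{algo}
\begin{algorithmic}[1]
\Require A smooth mapping $F$ with nonsingular solutions, and a function $c:\Delta\to\R$
\State Set $u=\infty$ and $W=0$
\Repeat
\State Draw $a$ uniformly from $\Delta$
\State Follow $\Gamma(a)$ from the branch of $u$ until a vertex is reached, and call this vertex $u$ \label{step}
\State If $u\neq\infty$, add $c(u)$ to $W$
\Until{$u=\infty$}
\State \Return $W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm_sample}
Suppose that $\G$ is connected, as it is for almost every problem. Then the transition matrix of the chain is symmetric and irreducible. Consequently, the following hold.
\begin{enumerate}
\item If the chain is run indefinitely, it almost surely visits every solution with limiting frequency $1/(|Z|+1)$.
\item Algorithm~\ref{algo} makes $|Z|+1$ transitions in expectation, and $\mathbb E[W]=\sum_{z\in Z}c(z)$.
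\end{enumerate}
\end{theorem}
\begin{proof}
The transition matrix is the average of the permutation matrices of the involutions $\pi_a$, so it is symmetric. Every edge of $\G$ occurs on an open set of $a$, so the matrix is irreducible. Its stationary distribution $\varpi$ is therefore uniform, and the ergodic theorem gives (i). In a finite irreducible chain, the expected number of visits to $u'$ between consecutive visits to $u$ is $\varpi(u')/\varpi(u)$ \cite[Section 1.7]{norris}. Here this ratio is $1$, which gives (ii).
\end{proof}

\subsection{Random fiber jumps}

A fiber jump \cite{sun1} changes $s$ with $\sigma$ fixed, and so moves to a different curve. We choose the jumps so that the symmetry of the chain is retained. The construction alternates a measure-preserving flow with conditional resampling, as in randomized Hamiltonian Monte Carlo \cite{rhmc}.

Let $\underline s(\sigma)=-\min_i\rho_i(\sigma)\geq0$, which is the gap function when $P=1$. Replace line~\ref{step} of Algorithm~\ref{algo} by the following rule.

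\textbf{Motion:} Leave $u$ along its branch of $\Gamma(a)$. Move with velocity $\mathrm e^ss^{-d}\xi$ if $u$ is a source, and with velocity $-\mathrm e^ss^{-d}\xi$ if $u$ is a sink. Stop on reaching a vertex.

\textbf{Jumps:} At the times of a Poisson process of rate $1$, replace $s$ by $\underline s(\sigma)$ plus an independent exponential variable of mean $1$. Continue along the same vector field from the new point.

By equation~\eqref{equ_xi}, we have $|\dot s|=\mathrm e^ss^{-d}|\det J_s|$. The branches in Lemma~\ref{thm_ends} are thus traversed in finite time, and so is every arc of a regular curve.

\begin{theorem}
\label{thm_jump}
Let $F$ be any smooth mapping whose solutions are nonsingular. Each transition with fiber jumps almost surely reaches a vertex after finitely many jumps. The transition matrix is symmetric and irreducible, so conclusions (i) and (ii) of Theorem~\ref{thm_sample} hold.
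\end{theorem}
\begin{proof}
The curves $\Gamma(a)$ with $a>0$ fill the set $\mathcal E=\{\sigma\in\Delta^\circ,\ s>\underline s(\sigma)\}$. Let $d\sigma$ and $da$ denote the uniform probability measure on $\Delta$, and give $\mathcal E$ the finite measure $d\nu=\mathrm e^{-s}d\sigma\,ds$. The set $\{\det J_s=0\}$ meets each fiber in finitely many points, so it is null. Outside this set $\Phi$ is a submersion, and preimages of null sets are null. Hence $\nu$-almost every point lies on a regular curve.

The normal Jacobian of $\Phi$ is $s^{-d}\lVert\xi\rVert$. The coarea formula therefore gives, for measurable $h\geq0$,
\begin{equation}
\label{equ_coarea}
\int_{\mathcal E}h\,d\nu=\int_\Delta\int_{\Gamma(a)}h\,\frac{d\ell}{\mathrm e^ss^{-d}\lVert\xi\rVert}\,da=\int_\Delta\int_{\Gamma(a)}h\,dt\,da,
\end{equation}
where $\ell$ is arc length and $t$ is travel time.

Let $p(t)$ be the trajectory of $\mathrm e^ss^{-d}\xi$ through $p$. Let $t_\pm(p)$ be the forward and backward travel times to the ends of its arc, taken to be infinite on a circle. On $L^2(\nu)$ define
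$$K_\pm h(p)=\int_0^{t_\pm(p)}\mathrm e^{-t}h(p(\pm t))\,dt.$$
These operators describe the motion until the next jump. They are adjoint to each other on every arc or circle with the measure $dt$, so $K_+^*=K_-$ by equation~\eqref{equ_coarea}. A jump resamples $s$ from its conditional law under $\nu$ given $\sigma$. Its operator $\Pi$ is thus self-adjoint, and $\Pi1=1$.

For $u\in V$, let $h_u(p)=\mathrm e^{-t}$ if $p$ lies on an arc with end $u$, at travel time $t$ from that end. Let $h_u(p)=0$ otherwise. By equation~\eqref{equ_coarea}, a transition from $u$ makes its first jump at a point with subprobability density $h_u$ with respect to $\nu$. All later jump points have densities as well, so almost surely only regular curves are used.

\emph{Symmetry.} Let $u$ be a source and $u'$ a sink. The probability of passing between them without a jump is the same in both directions. The probability of passing from $u$ to $u'$ with exactly $j+1$ jumps is
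$$\big\langle h_u,(\Pi K_+)^j\Pi h_{u'}\big\rangle=\big\langle h_{u'},(\Pi K_-)^j\Pi h_u\big\rangle,$$
and the right side is the corresponding probability from $u'$ to $u$. There are no transitions between two sources or between two sinks.

\emph{Termination.} For forward motion, the probability of infinitely many jumps, starting just before a jump, is the decreasing limit $\zeta=\lim_j(\Pi K_+)^j1$. It satisfies $\zeta=\Pi K_+\zeta$. Since $K_-1=1-\sum_uh_u$, with the sum over the sources, we obtain
$$\langle1,\zeta\rangle=\langle K_-1,\zeta\rangle=\langle1,\zeta\rangle-\sum_u\langle h_u,\zeta\rangle.$$
Thus $\langle h_u,\zeta\rangle=0$ for each source $u$, and this is the probability of infinitely many jumps from $u$. After its last jump the motion almost surely reaches a vertex, since otherwise the Poisson clock would ring again. The same argument applies to backward motion from a sink.

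\emph{Irreducibility.} From a source, there is positive probability of jumping above the height $s_+$ and then following the branch of $\infty$ to its end without another jump. So every source communicates with $\infty$. Every transition from a sink ends at a source, so the sinks do as well.
\end{proof}

\section{Examples}

We finish with two examples on a single simplex, which show the limits of Theorem~\ref{thm_main}.

\subsection{The distance bound is sharp}

The hypercube example at the end of Section 3 has multiple eigenvalues, so it does not show sharpness for almost every problem. For that we use $d$ one-dimensional problems whose curves turn at widely separated heights.

\begin{proposition}
\label{thm_sharp}
For every $n\geq2$ there is a nonempty $C^1$-open set of smooth mappings on the simplex with the following properties. There are $3^{n-1}$ solutions, all nonsingular. The number $m(z)$ takes every value from $0$ to $n-1$, and $\dist(\infty,z)\geq m(z)+1$ for every solution $z$.
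\end{proposition}
\begin{proof}
\emph{Construction.} Let $\phi$ be a monic cubic with three distinct roots in $(0,1/(2n))$. Choose disjoint compact intervals $U_1<U_2<U_3$ in this range, with the roots in their interiors, and constants $0<c<C$ such that, with $U=U_1\cup U_2\cup U_3$,
$$|\phi|\geq2c\ \text{ on }[0,1]\setminus U,\qquad|\phi'|\geq2c\ \text{ on }U,\qquad|\phi'|\leq C/2\ \text{ on }[0,1].$$
Put $R=C/c$, $s_0=0$ and $s_j=CR^j=cR^{j+1}$ for $1\leq j\leq d$. Define
$$\hat f_i(\sigma)=R^i\phi(\sigma_i)+\psi(\sigma_i)\quad(i\leq d),\qquad\hat f_n=-\sum_{i\leq d}\hat f_i.$$
Here $\psi$ is smooth and nondecreasing, vanishes up to $1/(2n)$, and is so large at $1/n$ that $\hat f_n<0$ on the facet $\sigma_n=0$. Since $\phi(0)<0$, every $\hat f_i$ is negative on the facet $\sigma_i=0$.

For small $\delta>0$, choose a smooth positive function $\chi$ with $\chi(x)=x$ for $x\geq\delta$ and $x\leq\chi(x)\leq\delta$ for $x\leq\delta$. Let $\hat F_i=\hat f_i/\chi(\sigma_i)$. The mapping $\hat F$ has $f=\hat f$ on $\Delta_\delta=\{\sigma\in\Delta\mid\sigma\geq\delta\one\}$. As $\delta\to0$, the quantity $\sigma^\top\hat F$ stays bounded, while $\hat F_i\to-\infty$ uniformly on $\{\sigma_i\leq\delta\}$. Fix $\delta<\min U_1$ such that $r_i\leq-1$ whenever $\sigma_i\leq\delta$ and $s\leq s_d$.

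Let $F$ be sufficiently $C^1$-close to $\hat F$. Then all solutions, and all points of $E^+$ with $s\leq s_d$, lie over $\Delta_\delta$, where $f$ is $C^1$-close to $\hat f$. In the coordinates $\sigma_1,\dots,\sigma_d$, the Jacobian of $\hat f$ is diagonal. At each of the $3^d$ zeros of $\hat f$ it is invertible and its negative entries are distinct. Hence $F$ has $3^d$ solutions, all nonsingular, and $m(z)$ is the number of $i\leq d$ with $z_i\in U_2$.

\emph{Labels.} Let $a$ be regular, and adjoin the solutions to $\Gamma(a)$ at height $0$. If $s\leq s_j$ and $j<i\leq d$, then $|f_i|=s|a_i-\sigma_i|\leq cR^i$. This forces $\sigma_i\in U_{l_i}$ for some label $l_i\in\{1,2,3\}$. The labels $l_{j+1},\dots,l_d$ are constant on connected subsets of $\Gamma(a)\cap\{s\leq s_j\}$. For a point at height $s_j$, let $\kappa$ be the number of these labels equal to $2$. Thus $\kappa=m(z)$ at height $0$, and $\kappa=0$ at height $s_d$.

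The points of $\Delta_\delta$ with given labels $l_{j+1},\dots,l_d$ form a convex set. On it, the diagonal entries of $D\hat f+s_jI$ are bounded away from zero, and they are negative exactly for $i>j$ with $l_i=2$. After changing the signs of these components, $f+s_j\sigma$ has a Jacobian with positive definite symmetric part, and so is injective on this set. Therefore a point of $\Gamma(a)$ at height $s_j$ is determined by its labels, and $\det J_s$ has sign $(-1)^\kappa$ there.

\emph{Arcs.} An arc crosses each positive level $s_j$ transversally. Once it crosses $s_j$ downward it cannot return to that level, because it would return with the same labels and hence to the same point. It also meets the level $s_d$ at most once. An arc starting at a solution therefore rises through consecutive levels. It either passes $s_d$ and ends at $\infty$, or turns back within one band $s_{j-1}\leq s\leq s_j$ and descends through consecutive levels to a solution.

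When the arc traverses such a band, $s$ moves in the same direction at entry and exit. By equation~\eqref{equ_xi}, the two values of $\kappa$ have the same parity. They can differ only through the label $l_j$, so they are equal. In the band where the arc turns back, only $l_j$ can change, so $\kappa$ changes by at most $1$.

Thus the neighbors of $\infty$ have $m=0$, and $m$ differs by at most $1$ between adjacent solutions. This gives $\dist(\infty,z)\geq m(z)+1$.
\end{proof}

Consequently, for almost every small linear perturbation of $\hat F$, every solution satisfies $\dist(\infty,z)=m(z)+1$, and one solution needs exactly $n$ curves.

\subsection{A disconnected curve graph}

Nonsingularity of the solutions does not by itself imply connectivity, even for affine mappings.

\begin{proposition}
On the simplex in $\R^4$, the mapping
$$F(\sigma)=\big(\sigma_2,\ \ \sigma_1,\ \ -\sigma_1+3\sigma_2-2\sigma_3-2\sigma_4,\ \ 3\sigma_1-\sigma_2-\sigma_3-\sigma_4\big)$$
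has three solutions, all nonsingular, and its curve graph consists of two disjoint edges.
\end{proposition}
\begin{proof}
Write $r=F+v\one$ with $v=s-\sigma^\top F$. We solve $r\geq0$, $\sigma\circ r=0$ according to the sign of $v$.

If $v>0$, then $\sigma_1=\sigma_2=0$, and the only solution is $z^1=(0,0,1,0)$, with $r=(2,2,0,1)$. If $v=0$, then $\sigma_1\sigma_2=0$. This is impossible, since $\sigma_2=0$ gives $r_3<0$ and $\sigma_1=0$ gives $r_4<0$. If $v<0$, then $\sigma_1,\sigma_2>0$, so $\sigma_1=\sigma_2=-v$. Now $r_3=\sigma_1-2(\sigma_3+\sigma_4)\geq0$ implies $r_4=\sigma_1-\sigma_3-\sigma_4>0$. This leaves
$$z^2=\big(\tfrac12,\tfrac12,0,0\big)\text{ with }r=\big(0,0,\tfrac12,\tfrac12\big),\qquad z^3=\big(\tfrac25,\tfrac25,\tfrac15,0\big)\text{ with }r=\big(0,0,0,\tfrac15\big).$$
All three solutions are strictly complementary. As $F$ is linear, a nonzero vector in $\ker L_z$ would give a segment of solutions through $z$. So all three are nonsingular.

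On $\Gamma(a)$ we have
$$s(a_1-a_2)=\sigma_1(\sigma_2+v)-\sigma_2(\sigma_1+v)=v(\sigma_1-\sigma_2).$$
If $a_1\neq a_2$, then $v$ has constant sign along each arc. It is positive near $\infty$ and $z^1$, and negative near $z^2$ and $z^3$. Since every edge occurs for an open set of $a$, the edges are $\{\infty,z^1\}$ and $\{z^2,z^3\}$.
\end{proof}

In this example, random restarts alone find only $z^1$. With the fiber jumps of Theorem~\ref{thm_jump}, the three solutions are visited equally often.

\section{Conclusion}

For almost every VI on a simplex and almost every finite game, the curves of the fixed-point bundle connect all solutions. The number of curves needed to reach a solution is at most one more than the number of singular points on its positive fiber, and this bound cannot be improved. Random restarts then give uniform sampling and unbiased counting. Random fiber jumps extend both to every smooth problem with nonsingular solutions.

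The cost of these procedures remains open. An efficient method for finding all solutions is not to be expected in general, since deciding whether a bimatrix game has a second equilibrium is NP-hard \cite{gz}. It would be useful to identify classes of problems for which the chain mixes rapidly.

\begin{thebibliography}{99}

\bibitem{sun1} H. Sun. A path-following framework on fiber bundle for variational inequalities. arXiv:2606.00778, 2026.

\bibitem{sun2} H. Sun. The fixed-point bundle method over product-of-simplex domains arising from game equilibria. arXiv:2609.16158, 2026.

\bibitem{kmn} M. Kojima, N. Megiddo, and T. Noma. Homotopy continuation methods for nonlinear complementarity problems. \emph{Mathematics of Operations Research}, 16:754--774, 1991.

\bibitem{cmy} S.-N. Chow, J. Mallet-Paret, and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Mathematics of Computation}, 32:887--899, 1978.

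\bibitem{shapley} L. S. Shapley. A note on the Lemke--Howson algorithm. \emph{Mathematical Programming Study}, 1:175--189, 1974.

\bibitem{balthasar} A. Balthasar. Equilibrium tracing in strategic-form games. \emph{Economic Theory}, 42:39--54, 2010.

\bibitem{diener} I. Diener. Trajectory nets connecting all critical points of a smooth function. \emph{Mathematical Programming}, 36:340--352, 1986.

\bibitem{su} H. Su, H. Wang, L. Zhang, J. Zhao, and X. Zheng. Improved high-index saddle dynamics for finding saddle points and solution landscape. arXiv:2502.03694, 2025.

\bibitem{bp} C. Beltr\'an and L. M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. \emph{Foundations of Computational Mathematics}, 11:95--129, 2011.

\bibitem{duff} T. Duff, C. Hill, A. Jensen, K. Lee, A. Leykin, and J. Sommars. Solving polynomial systems via homotopy continuation and monodromy. arXiv:1609.08722, 2016.

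\bibitem{hs} J. D. Hauenstein and S. N. Sherman. Using monodromy to statistically estimate the number of solutions. arXiv:2005.00327, 2020.

\bibitem{chok} J. Chok. Sampling and counting equilibria of nonlinear dynamical systems with a Jacobian-corrected residual ensemble. arXiv:2612.35382, 2026.

\bibitem{cr} M. G. Crandall and P. H. Rabinowitz. Bifurcation from simple eigenvalues. \emph{Journal of Functional Analysis}, 8:321--340, 1971.

\bibitem{kotzig} A. Kotzig. Eulerian lines in finite 4-valent graphs and their transformations. In \emph{Theory of Graphs (Tihany, 1966)}, pages 219--230. Academic Press, 1968.

\bibitem{harsanyi} J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{International Journal of Game Theory}, 2:235--250, 1973.

\bibitem{cps} R. W. Cottle, J.-S. Pang, and R. E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

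\bibitem{norris} J. R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{rhmc} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Annals of Applied Probability}, 27:2159--2194, 2017.

\bibitem{gz} I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. \emph{Games and Economic Behavior}, 1:80--93, 1989.

\end{thebibliography}

\end{document}
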